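# Projection algorithms for nonmonotone equilibrium problems with Minty sets in Hilbert spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

Projection methods for nonmonotone equilibrium problems usually rely on a Minty solution, that is, one point $p$ with $f(y,p)\le0$ for all feasible $y$. We replace it by an unknown *Minty set* $K$: for each $y$, the inequality is required for only one $p\in K$. We consider Lipschitz-type bifunctions that are convex in the second variable and satisfy a continuity condition. If $K$ is finite, or bounded and finite-dimensional, our method converges in norm to a connected set of solutions, and to a single solution when the solution set is countable. On bounded feasible sets, the underlying algorithm also finds arbitrarily accurate solutions under joint weak continuity, with no Minty assumption. For Lipschitz variational inequalities, its oracle cost has a bound that depends only on the size of $K$ relative to the tolerance, but is exponential. Both limitations are unavoidable already for two-point Minty sets. In infinite dimensions, no deterministic method converges, even weakly, on all such problems. In high dimensions, reaching gap $\delta$ requires $\exp(c\delta^{-1/4})$ operator evaluations. With $\delta$ given in binary, the problem is PPAD-hard in $\mathbb R^4$.

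**Keywords** Nonmonotone equilibrium problem · Minty set · Lipschitz-type condition · Strong convergence · Oracle complexity

**Mathematics Subject Classification** 90C33 · 47J20 · 65K15 · 68Q17

## 1 Introduction

Throughout, $\mathbb H$ is a real Hilbert space, $\to$ and $\rightharpoonup$ stand for strong and weak convergence, and $P_C$ is the projection onto a closed convex set $C$.

Let $\Omega\subset\mathbb H$ be nonempty, closed and convex, and let $f:\Omega\times\Omega\to\mathbb R$ satisfy $f(x,x)=0$. The equilibrium problem $\mathrm{EP}(\Omega,f)$ [3] reads
$$\text{find } x^*\in\Omega \text{ such that } f(x^*,y)\ge0\quad\forall y\in\Omega .$$
Its Minty problem asks for $p\in\Omega$ with $f(y,p)\le0$ for all $y\in\Omega$. The two solution sets are written $S_E$ and $S_M$. The choice $f(x,y)=\langle F(x),y-x\rangle$ gives the variational inequality $\mathrm{VIP}(\Omega,F)$.

Solutions often exist when $S_M$ is empty. By Fan's inequality [12], it suffices that $\Omega$ be bounded, $f(x,\cdot)$ convex and $f(\cdot,y)$ weakly upper semicontinuous. Convergence theorems ask for more. The shrinking projection methods of [7, 9, 20] assume both joint weak continuity of $f$ and $S_M\ne\emptyset$. Dinh, Thanh, Tuyen and Chen [10] recently removed the first assumption, using the following scheme.

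**Algorithm DTTC (outline).**

*Step 1.* Use a proximal step to construct a half-space containing $S_M$.

*Step 2.* Project the iterate onto the intersection of $\Omega$ with the farthest half-space found so far.

*Step 3.* Obtain the next iterate by a hybrid projection of the starting point.

The assumption $S_M\neq\emptyset$ alone thus yields strong convergence. For Lipschitz variational inequalities, it also yields gap $\delta$ after $O(\delta^{-2})$ evaluations [6], and a polynomial-time algorithm in finite dimensions [1]. It is restrictive, however, since all the half-spaces must pass one common point. Known relaxations add an error term at that point [8] or impose conditions along the trajectory of a given algorithm [15].

The result of [10] raises two questions. Can one keep weak continuity and drop $S_M\ne\emptyset$ instead? Do the two assumptions have a common source? We answer both by means of the following notion.

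**Definition 1** For $\eta\ge0$, a set $K\subset\Omega$ is an *$\eta$-Minty set* if for every $y\in\Omega$ there is $p\in K$ with $f(y,p)\le\eta$. A $0$-Minty set is called a *Minty set*.

Minty solutions are the one-point Minty sets. Fan's hypotheses give a finite $\eta$-Minty set for every $\eta>0$. Similar conditions occur as coercivity assumptions in existence theory [13], but we know of no earlier algorithm or complexity bound based on an unknown Minty set. Our contributions are as follows.

- Under assumptions (A1) and (A2) below, one algorithm finds arbitrarily small residuals whenever finite $\eta$-Minty sets exist for all $\eta>0$. It needs no information about these sets, and covers both the Minty setting and Fan's setting (Theorem 1, Corollary 1).
- If there is a finite Minty set, or a bounded finite-dimensional one, a continuation of this algorithm converges in norm to a connected subset of $S_E$. It converges to a point if $S_E$ is countable (Theorem 2).
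- For Lipschitz variational inequalities, we bound the number of evaluations in terms of a width of the Minty set, independently of the dimension. The exponent is optimal up to a logarithm (Theorem 3, Remark 3).
- The three guarantees recalled above all break down when one Minty point is replaced by two: convergence of a deterministic method, polynomial oracle complexity and, unless PPAD is easy, polynomial time (Theorems 4–6). The first fails even for jointly weakly continuous $f$.

Section 2 presents the algorithms and their analysis. Section 3 constructs the worst-case examples.

## 2 Main results

We translate the problem so that the starting guess is the origin, and make the following assumptions.

- **(A1)** Each $f(x,\cdot)$ is convex and continuous on $\Omega$. If $x^n\to x$ in $\Omega$, then $f(x^n,\cdot)\to f(x,\cdot)$ uniformly on bounded subsets of $\Omega$.
- **(A2)** There are $L_1,L_2>0$ such that
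$$f(x,z)-f(x,y)-f(y,z)\le L_1\|x-y\|^2+L_2\|y-z\|^2\quad\forall x,y,z\in\Omega .$$

The *width* $\omega(K)$ of a set $K$ is defined by
$$\omega(K)^2=\sup\Big\{\sum_{i=1}^n\sup_{p\in K}\langle p,e_i\rangle^2:\ n\ge1,\ e_1,\dots,e_n\text{ orthonormal}\Big\}.$$

**Remark 1**

- Joint weak sequential continuity implies the continuity requirements in (A1), because bounded sequences have weakly convergent subsequences.
- If $F$ is $L$-Lipschitz, then $f(x,y)=\langle F(x),y-x\rangle$ satisfies (A1) and (A2) with $L_1=L_2=L/2$.
- By Bessel's inequality, $\omega(K)^2\le\sum_{p\in K}\|p\|^2$ for finite $K$. Likewise, $\omega(K)^2\le mR^2$ if $K$ lies in the ball of radius $R$ about $0$ in an $m$-dimensional subspace.

**Example 1** Let $U$ be the closed unit ball of $\ell^2$, let $\Omega=[0,1]\times U$, and put $F(t,z)=(\frac12-t+2\|z\|^2,\ z)$. Then $\{(0,0),(1,0)\}$ is a Minty set and $S_E=\{0,\frac12,1\}\times\{0\}$. Testing at $y=(0,0)$ and $y=(1,0)$ shows that $S_M=\emptyset$. Fan's hypothesis also fails: $(0,e_k)\rightharpoonup(0,0)$ for the unit vectors $e_k$, but $f((0,e_k),(1,0))=\frac32$ and $f((0,0),(1,0))=\frac12$. Theorems 1–3 apply to this problem.

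Fix $\gamma>0$ with $4\gamma\max\{L_1,L_2\}\le1$. We use the extragradient step of [18]. For $x\in\mathbb H$, put $\hat x=P_\Omega x$ and
$$Y(x)=\arg\min_{y\in\Omega}\big\{\gamma f(\hat x,y)+\tfrac12\|y-\hat x\|^2\big\},\qquad T(x)=\arg\min_{z\in\Omega}\big\{\gamma f(Y(x),z)+\tfrac12\|z-\hat x\|^2\big\}.$$
Define the residual and its half-space by
$$u(x)=x-T(x),\qquad \Upsilon(x)=\big\{p\in\mathbb H:\langle u(x),x-p\rangle\ge\tfrac14\|u(x)\|^2\big\}.$$
For $y\in\Omega$, let $\operatorname{gap}(y)=\sup_{p\in\Omega}(-f(y,p))$.

**Lemma 1** *Under (A1) and (A2):*

*(a) $T$ is continuous.*

*(b) If $u(x)=0$, then $x\in S_E$. If $D=\operatorname{diam}\Omega<\infty$, then $\operatorname{gap}(Y(x))\le D\|u(x)\|/\gamma$.*

*(c) If $K$ is an $\eta$-Minty set and $4\gamma\eta\le\|u(x)\|^2$, then $K\cap\Upsilon(x)\ne\emptyset$.*

*Proof* (a) Let $a^n\to a$ and $x^n\to x$ in $\Omega$. The functions $\Psi_n=\gamma f(a^n,\cdot)+\frac12\|\cdot-x^n\|^2$ converge uniformly on bounded sets to $\Psi=\gamma f(a,\cdot)+\frac12\|\cdot-x\|^2$. Let $y^n$ and $y$ be their minimizers, and fix $r>0$. If $\|y^n-y\|\ge r$, the point $y'\in[y,y^n]$ at distance $r$ from $y$ satisfies $\Psi_n(y')\le\Psi_n(y)$ and $\Psi(y')\ge\Psi(y)+r^2/2$. This is impossible for large $n$. Hence $Y$ and $T$ are continuous.

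(b) Write $y=Y(x)$, $z=T(x)$, $u=u(x)$, and let $p\in\Omega$. The two optimality conditions and (A2) give
$$\begin{aligned}
\gamma[f(y,p)-f(y,z)]&\ge\langle\hat x-z,p-z\rangle,\\
\gamma[f(\hat x,z)-f(\hat x,y)]&\ge\langle\hat x-y,z-y\rangle,\\
\gamma[f(y,z)-f(\hat x,z)+f(\hat x,y)]&\ge-\tfrac14\|\hat x-y\|^2-\tfrac14\|y-z\|^2 .
\end{aligned}$$
Adding them and expanding the inner products, we obtain
$$\gamma f(y,p)\ge\tfrac12\|z-p\|^2-\tfrac12\|\hat x-p\|^2+\tfrac14\|\hat x-y\|^2. \tag{1}$$
If $u=0$, then $x=\hat x=z$. Taking $p=y$ gives $y=x$, and (1) then shows that $x\in S_E$. In general, the right side of (1) is at least $-D\|\hat x-z\|\ge-D\|u\|$.

(c) Since $\|\hat x-p\|\le\|x-p\|$, (1) implies $\langle u,x-p\rangle\ge\frac12\|u\|^2-\gamma f(y,p)$. Choose $p\in K$ with $f(y,p)\le\eta$. $\square$

The half-spaces $\Upsilon(x)$ may have no common point, so we cannot project onto their intersection. We look instead for a *box* that meets each of them. Meeting a half-space is a linear condition on the half-widths of the box, and a box around a Minty set satisfies all these conditions at once. We can therefore apply shrinking projections [20] and the farthest half-space rule [10, 16] to the half-widths.

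**Algorithm 1.**

*Initialization.* Set $n_0=0$, $C_0=\{b\in\ell^2:b\ge0\}$, $b^0=0$ and $B_0=\{0\}$.

*Iteration $k$* $(k=0,1,\dots)$. We have orthonormal vectors $e_1,\dots,e_{n_k}$ and the box
$$B_k=\Big\{\sum_{i\le n_k}t_ie_i:\ |t_i|\le b_i^k\Big\}.$$

*Step 1.* Choose $\rho_k>0$ and a finite $\rho_k$-net $N_k\subset B_k$. Let $x^k$ minimize $\|u\|$ on $N_k$. If $u(x^k)=0$, stop: $x^k\in S_E$.

*Step 2.* Let $z^k$ maximize $\operatorname{dist}(B_k,\Upsilon(z))$ over $z\in N_k$. Denote the maximum by $d_k$ and set $u^k=u(z^k)$. Extend the orthonormal system, by at most one vector, to a system $e_1,\dots,e_{n_{k+1}}$ whose span contains $u^k$.

*Step 3.* Compute $b^{k+1}=P_{C_{k+1}}(0)$, where
$$C_{k+1}=\Big\{b\in C_k:\ \sum_{i\le n_{k+1}}b_i|\langle u^k,e_i\rangle|\ge\tfrac14\|u^k\|^2-\langle u^k,z^k\rangle\Big\}.$$

Each constraint has nonnegative coefficients, not all zero, so $C_{k+1}\neq\emptyset$. Also $b^{k+1}_i=0$ for $i>n_{k+1}$. Thus Step 3 is a finite convex quadratic program.

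**Lemma 2** *If $K$ meets $\Upsilon(z^j)$ for all $j<k$, then $\sum_{j<k}d_j^2\le\|b^k\|^2\le\omega(K)^2$.*

*Proof* The sets $C_j$ decrease, so
$$\|b^m-b^j\|^2\le\|b^m\|^2-\|b^j\|^2\qquad(m\ge j). \tag{2}$$
Writing $t_+=\max\{t,0\}$, we have for $z\in N_j$
$$\|u(z)\|\operatorname{dist}(B_j,\Upsilon(z))=\Big(\tfrac14\|u(z)\|^2-\max_{c\in B_j}\langle u(z),z-c\rangle\Big)_+ . \tag{3}$$
The maximum equals $\langle u(z),z\rangle+\sum_ib^j_i|\langle u(z),e_i\rangle|$. The coefficient vector of the constraint added at iteration $j$ has norm $\|u^j\|$. Hence $d_j$ is also the distance from $b^j$ to that constraint, and
$$d_j\le\|b^{j+1}-b^j\|. \tag{4}$$
Together, (2) and (4) give the first inequality.

For the second, assume $\omega(K)<\infty$. Put $b_i^*=\sup_{p\in K}|\langle p,e_i\rangle|$ for $i\le n_k$, and $b^*_i=0$ otherwise. For $j<k$ and $p\in K\cap\Upsilon(z^j)$,
$$\sum_ib_i^*|\langle u^j,e_i\rangle|\ge-\langle u^j,p\rangle\ge\tfrac14\|u^j\|^2-\langle u^j,z^j\rangle .$$
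So $b^*\in C_k$, and $\|b^k\|\le\|b^*\|\le\omega(K)$. $\square$

**Lemma 3** *Assume (A1), (A2) and $\rho_k\to0$. Suppose that Algorithm 1 does not stop and that $\{b^k\}$ is bounded. Then:*

*(a) The boxes $B_k$ converge in the Hausdorff metric to a compact convex set $B$, and $B\cup\bigcup_kB_k$ is compact. Moreover, $P_{B_k}\to P_B$ uniformly.*

*(b) Every $x$ with $x=P_BT(x)$ satisfies $u(x)=0$.*

*(c) $u(x^k)\to0$.*

*Proof* (a) By (2), $b^k$ converges in $\ell^2$ to some $b$. The set $B=\{\sum_it_ie_i:|t_i|\le b_i\}$ is compact because $b\in\ell^2$. Projection onto a box clips the coordinates, so $\|P_{B_k}x-P_Bx\|\le\|b^k-b\|$ for all $x$. All assertions follow.

(b) Given $x\in B$, choose $v^k\in N_k$ with $v^k\to x$. By (4), $d_k\to0$. Applying (3) to $v^k$ and passing to the limit gives
$$\tfrac14\|u(x)\|^2\le\max_{c\in B}\langle u(x),x-c\rangle .$$
If $x=P_BT(x)$, the right side is zero.

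(c) By Schauder's theorem, such a point $x\in B$ exists. Then $\|u(x^k)\|\le\|u(v^k)\|\to0$. $\square$

**Theorem 1** *Assume (A1), (A2) and $\rho_k\to0$, and suppose that Algorithm 1 does not stop.*

*(a) If for every $\eta>0$ there is an $\eta$-Minty set of finite width, then $\min_{j\le k}\|u(x^j)\|\to0$.*

*(b) If there is a Minty set of finite width, then $\{x^k\}$ is relatively compact in norm, $u(x^k)\to0$, and every cluster point belongs to $S_E$.*

*Proof* (a) Suppose that $\|u(x^k)\|\ge\varepsilon>0$ for all $k$. Then $\|u(z^k)\|\ge\varepsilon$ as well. Take an $\eta$-Minty set of finite width with $\eta=\varepsilon^2/(4\gamma)$. By Lemmas 1(c) and 2, $\{b^k\}$ is bounded. This contradicts Lemma 3(c).

(b) Lemmas 1(c) and 2 again show that $\{b^k\}$ is bounded. Apply Lemma 3 and Lemma 1(a), (b). $\square$

**Corollary 1** *Assume (A1), (A2) and $\rho_k\to0$. Let $\Omega$ be bounded, and let each $f(\cdot,p)$ be weakly sequentially upper semicontinuous. Then a finite $\eta$-Minty set exists for every $\eta>0$. If Algorithm 1 does not stop, put $y^k=Y(x^{j})$, where $j\le k$ minimizes $\|u(x^j)\|$. Then $\operatorname{gap}(y^k)\to0$, and every weak cluster point of $\{y^k\}$ belongs to $S_E$.*

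*Proof* The sets $A_p=\{y\in\Omega:f(y,p)\ge\eta\}$ are weakly compact by the Eberlein–Šmulian theorem. Their intersection is empty because $p\notin A_p$. Hence finitely many of them have empty intersection, and their indices form an $\eta$-Minty set. Theorem 1(a) and Lemma 1(b) give $\operatorname{gap}(y^k)\to0$. If $y^{k_l}\rightharpoonup\bar y$, then $f(\bar y,p)\ge\limsup_lf(y^{k_l},p)\ge0$ for all $p\in\Omega$. $\square$

The sequence $\{x^k\}$ may jump between distant solutions. To prevent this, we follow a continuum of approximate solutions through the boxes, in the spirit of Eaves' homotopy method [11]. We use Browder's theorem [4]: *if $C\subset\mathbb R^n$ is nonempty, compact and convex and $\Phi:[0,m]\times C\to C$ is continuous, then $\{(s,x):\Phi(s,x)=x\}$ contains a connected set meeting both $\{0\}\times C$ and $\{m\}\times C$.*

The values computed by Algorithm 1 define continuous maps
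$$\Phi_k(x)=P_{B_k}\left(\frac{\sum_{v\in N_k}\lambda_v(x)T(v)}{\sum_{v\in N_k}\lambda_v(x)}\right),\qquad\lambda_v(x)=\big(2\rho_k-\|P_{B_k}x-v\|\big)_+ .$$
For $s\in[k,k+1]$, put $\Phi_s=(k+1-s)\Phi_k+(s-k)\Phi_{k+1}$. The set
$$Z_k=\{(s,x):s\in[k,k+1],\ \Phi_s(x)=x\}$$
is compact and finite-dimensional. Write it as a finite union of nonempty compact sets of diameter at most $1/(k+1)$, called the *cells of level $k$*. Two cells are *adjacent* if they intersect.

**Algorithm 2.**

*Initialization.* Start in a cell containing $(0,0)$. Such a cell exists because $\Phi_0\equiv0$.

*Iteration $j$* $(j=0,1,\dots)$.

*Step 1.* Pick a point $(s_j,w^j)$ of the current cell and output $w^j$.

*Step 2.* Run Algorithm 1 far enough to determine all adjacent cells. If it stops, output its solution from then on.

*Step 3.* Move to an unvisited adjacent cell if there is one. Otherwise return to the cell from which the current cell was first entered.

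Only cells of equal or consecutive levels can be adjacent, so each output uses finitely many evaluations of $T$.

**Theorem 2** *Assume (A1), (A2) and $\rho_k\to0$, and suppose that there is a Minty set of finite width. Then $\{w^j\}$ is relatively compact in norm, and its cluster points form a nonempty connected subset of $S_E$. If $S_E$ is totally disconnected, in particular if it is countable, then $\{w^j\}$ converges strongly to a solution of $\mathrm{EP}(\Omega,f)$.*

*Proof* We may assume that Algorithm 1 does not stop, since Statement 1 below shows that Algorithm 2 would otherwise reach the stopping iteration. As in Theorem 1(b), Lemma 3 applies. The argument has three parts.

*Statement 1. The search continues indefinitely and $s_j\to\infty$.*

Apply Browder's theorem on $[0,m]\times\operatorname{conv}(B_0\cup\dots\cup B_m)$. The resulting connected set contains $(0,0)$ and a point with $s=m$. It is covered by finitely many closed cells, so the cells meeting it form a connected graph. Thus cells of every level can be reached from the initial cell. Step 3 is a depth-first search, which can end only after exhausting the reachable cells. It visits a cell with $r$ neighbours at most $r+1$ times, and each level has finitely many cells. Hence the level of the current cell tends to infinity.

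*Statement 2. The sequence $\{w^j\}$ is relatively compact and its cluster set is connected.*

All $w^j$ lie in the closed convex hull of the compact set in Lemma 3(a), and this hull is compact. Consecutive cells intersect and their diameters tend to zero, so $\|w^{j+1}-w^j\|\to0$. Suppose the cluster set split into two nonempty disjoint compact parts. The sequence would pass between them infinitely often with vanishing steps, and would therefore have a cluster point outside both. This is impossible.

*Statement 3. Every cluster point belongs to $S_E$.*

Let $w^{j_l}\to x$, and let $k_l$ be either $\lfloor s_{j_l}\rfloor$ or $\lfloor s_{j_l}\rfloor+1$. The points $v\in N_{k_l}$ with $\lambda_v(w^{j_l})>0$ tend uniformly to $P_Bx$. By Lemmas 1(a) and 3(a), $\Phi_{k_l}(w^{j_l})\to P_BT(P_Bx)$. Hence $x=P_BT(P_Bx)$. In particular $x\in B$, so $x=P_BT(x)$. Lemmas 3(b) and 1(b) give $x\in S_E$.

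If $S_E$ is totally disconnected, the cluster set is a single point, and relative compactness gives strong convergence. $\square$

For variational inequalities, the cost can be bounded explicitly.

**Theorem 3** *Let $f(x,y)=\langle F(x),y-x\rangle$, where $F$ is $L$-Lipschitz on $\Omega$. Take $\gamma=1/(2L)$ and $\varepsilon>0$. In Algorithm 1, let $\rho_k=\varepsilon^2/(8\varepsilon+48\|b^k\|)$, and let $N_k$ be a maximal $\rho_k$-separated subset of $B_k$. Suppose that there is an $(L\varepsilon^2/2)$-Minty set $K$ with $\omega(K)\le\kappa\varepsilon$, where $\kappa\ge2$.*

*Then $\|u(x^k)\|\le\varepsilon$ for some $k\le64\kappa^2$. This takes at most $\exp(C\kappa^2\log\kappa)$ evaluations of $F$, where $C$ is an absolute constant.*

*Proof* Here $Y(x)=P_\Omega(\hat x-\gamma F(\hat x))$ and $T(x)=P_\Omega(\hat x-\gamma F(Y(x)))$, so $u$ is $3$-Lipschitz. Suppose that $\|u(x^j)\|>\varepsilon$. Brouwer's theorem gives $\bar x=P_{B_j}T(\bar x)$. Choose $v\in N_j$ with $\|v-\bar x\|\le\rho_j$. For $c\in B_j$,
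$$\begin{aligned}\langle u(v),v-c\rangle&=\langle u(v),v-\bar x\rangle+\langle u(v)-u(\bar x),\bar x-c\rangle+\langle u(\bar x),\bar x-c\rangle\\&\le\rho_j\|u(v)\|+6\rho_j\|b^j\|\le\tfrac\varepsilon8\|u(v)\|.\end{aligned}$$
By (3), $d_j\ge\varepsilon/8$. By Lemma 1(c), $K$ meets $\Upsilon(z^j)$. If this holds for all $j<k$, Lemma 2 gives $k\le64\kappa^2$ and $\|b^k\|\le\kappa\varepsilon$. Since $n_k\le k$, the volume bound for separated sets yields
$$|N_k|\le(1+2\|b^k\|/\rho_k)^{k}\le(1+16\kappa+96\kappa^2)^{64\kappa^2}.$$
Each net point costs two evaluations of $F$. Summing over the iterations completes the proof. $\square$

## 3 Worst-case examples

This section concerns Lipschitz variational inequalities. A method knows $\Omega$ and a Lipschitz constant, and learns about $F$ by evaluating it. One evaluation at $x$ determines the whole function $f(x,\cdot)$, so the proximal and subgradient steps of [10] are covered.

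We first show that Theorem 2 cannot promise convergence to a point in general. A deterministic method is described as follows. In round $k$, it chooses a query $q^k$ and an output $w^k$ as arbitrary functions of $F(q^1),\dots,F(q^{k-1})$. Several queries per output are accommodated by repeating outputs.

**Theorem 4** *Let $\mathbb H=\mathbb R\times\ell^2$ and $\Omega=[0,1]\times U$, where $U$ is the closed unit ball of $\ell^2$. For every deterministic method there is a $4$-Lipschitz affine operator $F$ such that $f$ is jointly weakly sequentially continuous and has a two-point Minty set, but $\{w^k\}$ does not converge weakly to a solution.*

*Proof* We use a resisting oracle in the style of [17]. Let $\{e_i\}\subset\ell^2$ be orthonormal. Let $r_i>0$ and $l_i$ satisfy $\sum r_i^2\le1$ and $\sum l_i^2\le1$. With $z_i=\langle z,e_i\rangle$, put
$$\varphi(z)=\tfrac12(z_1-r_1)^2+\tfrac12\sum_{i\ge1}(r_iz_{i+1}-r_{i+1}z_i)^2,\qquad F(t,z)=\Big(\sum_il_iz_i,\ \nabla\varphi(z)\Big).$$

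*Statement 1. Every such $F$ has the stated continuity and Minty properties.*

The Hessian of $\varphi$ is positive semidefinite with trace at most $3$. So $F$ is affine and $4$-Lipschitz, with compact linear part. It maps weakly convergent sequences to strongly convergent ones, which gives the continuity of $f$.

We have $\varphi(z)=0$ exactly when $z_i=r_i$ for all $i$. Thus $p=\sum r_ie_i\in U$ minimizes $\varphi$, and $\langle\nabla\varphi(z),p-z\rangle\le0$ for all $z$. For any $(t,z)\in\Omega$, some $\theta\in\{0,1\}$ makes $(\theta-t)\sum l_iz_i\le0$. Hence $\{(0,p),(1,p)\}$ is a Minty set.

*Statement 2. The data can be chosen to defeat the method.*

Put $S_0=0$ and $S_m=\frac15(-\frac14)^m$ for $m\ge1$. Let $\theta_m=0$ for even $m$ and $\theta_m=1$ for odd $m$. Let $t^k$ be the first coordinate of $w^k$. Round $1$ is called a *switch*. A later round $k$, preceded by exactly $m$ switches, is a switch if $|t^k-\theta_m|\le\frac14$.

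In round $k$, choose a unit vector $e_k$ orthogonal to $e_1,\dots,e_{k-1}$ and to the $\ell^2$-components of $q^1,\dots,q^k$. If the round is the $m$th switch, put $r_k=2^{-m}$ and $l_k=(S_m-S_{m-1})/r_k$, so that $|l_k|\le2^{-m}$. Otherwise put $r_k=2^{-k}$ and $l_k=0$. Both summability conditions hold. At the query $q^k$ we have $z_i=0$ for all $i\ge k$, so $F(q^k)$ depends only on data with index at most $k$. All answers are therefore consistent with the final operator.

If there are infinitely many switches, $t^k$ comes within $\frac14$ of both $0$ and $1$ infinitely often, and $\{w^k\}$ has no weak limit. Suppose there are exactly $m$ switches. At any solution $(t,z)$, the point $z$ minimizes $\varphi$ on $U$. Hence $\sum l_iz_i=\sum l_ir_i=S_m$, which forces $t=\theta_m$. But $|t^k-\theta_m|>\frac14$ for all large $k$. $\square$

Thus joint weak continuity can replace $S_M\ne\emptyset$ for approximate solution (Corollary 1), but not for convergence.

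For the complexity bounds we use the query form of Rubinstein's Euclidean Brouwer construction [19, Sects. 3–4]. It strengthens the maximum-norm bounds of [2, 14].

**Lemma 4** ([19]) *There are constants $\lambda\ge1$ and $\varepsilon_0,c_0\in(0,1)$ with the following property for all large $n$. Suppose that, for every $g:[0,1]^n\to[0,1]^n$ that is $\lambda$-Lipschitz in the Euclidean norm, a randomized method finds $z$ with $\|z-g(z)\|^2\le\varepsilon_0n$ with probability at least $\frac12$. Then it makes at least $2^{c_0n}$ evaluations of $g$ in the worst case.*

**Remark 2** Lemma 4 concerns unrestricted problems. The difficulty in Theorem 5 below is to hide an arbitrary such problem in one with only two Minty points.

**Remark 3** The exponent in Theorem 3 is optimal up to the factor $\log\kappa$. Take $\Omega=K=[0,1]^n$, $F=I-g$, $L=1+\lambda$ and $\varepsilon=\varepsilon_0\sqrt n/(2L)$. Then $\omega(K)\le n$, so we may take $\kappa=2L\sqrt n/\varepsilon_0$. If $\|u(x)\|\le\varepsilon$, Lemma 1(b) shows that $y=Y(x)$ satisfies $\|y-g(y)\|^2\le\operatorname{gap}(y)\le\varepsilon_0n$. By Lemma 4, finding such an $x$ takes $\exp(c\kappa^2)$ evaluations for some absolute $c>0$.

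**Theorem 5** *There is $c>0$ such that, for every sufficiently small $\delta>0$, some polytope $\Omega$ of diameter at most $1$, in a Euclidean space of dimension $\exp(O(\delta^{-1/4}))$, has the following property. Suppose that, for every $1$-Lipschitz $F$ on $\Omega$ with a two-point Minty set, a randomized method finds $y\in\Omega$ with $\operatorname{gap}(y)\le\delta$ with probability at least $\frac23$. Then it makes at least $\exp(c\delta^{-1/4})$ evaluations of $F$ in the worst case.*

*Proof* We build a population game with $2^n$ pairs of actions. The $i$th of $n$ quantile groups of the population simulates coordinate $i$ of a Brouwer problem. Concentration on one pair is penalized, except on one hidden pair. That pair is the Minty set.

*The space.* Order the words $\sigma\in\{0,1\}^n$ lexicographically. For a real vector $\mu$ indexed by $\{0,1\}^n\times\{+,-\}$ and a binary word $v$ of length $1,\dots,n$, put
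$$\mu(v,s)=\sum_{\sigma\text{ begins with }v}\mu(\sigma,s),\qquad\mu(v)=\mu(v,+)+\mu(v,-),\qquad\|\mu\|^2=\sum_{v,s}\mu(v,s)^2 .$$
This is a Euclidean norm. Let $\Omega$ be the set of probability vectors. Then $\operatorname{diam}\Omega\le\sqrt{2n}$. Put $q_\mu(\sigma)=\sum_{\sigma'<\sigma}\mu(\sigma')$. For shorter words, including the empty one, put $q_\mu(v)=q_\mu(v0\cdots0)$.

*The operator.* Fix a $C^2$ function $\phi\ge0$ on $\mathbb R$, supported in $[0,1]$, with $\int\phi=2$. Set
$$V=\int|\phi'|,\qquad\theta=\frac1{2nV},\qquad\phi_i(q)=\phi(nq-i+1)\quad(i=1,\dots,n).$$
At each $q$, at most one $\phi_i(q)$ is nonzero. Let $g$ be as in Lemma 4 and let $\sigma^*\in\{0,1\}^n$. For $\mu\in\Omega$, define
$$M_i^s=n\sum_\sigma\phi_i(q_\mu(\sigma))\mu(\sigma,s),\qquad z_i=\min\{1,M_i^+\},\qquad a=z-g(z),\qquad a_i^\pm=(\pm a_i)_+,$$
and the costs
$$c_\mu(\sigma,s)=\sum_ia_i^s\phi_i(q_\mu(\sigma))+\mathbf 1_{\sigma\ne\sigma^*}\,\theta^{-2}(\mu(\sigma)-\theta)_+ . \tag{5}$$
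Define $F(\mu)$ by $\langle F(\mu),\nu\rangle=\sum_{\sigma,s}c_\mu(\sigma,s)\nu(\sigma,s)$.

*Statement 1. The unit masses $p_\pm$ at $(\sigma^*,\pm)$ form a Minty set, and $\operatorname{gap}(\mu)\ge\langle F(\mu),\mu\rangle$.*

All costs are nonnegative. At $\sigma^*$, at most one index $i$ contributes to (5), and one of $a_i^+,a_i^-$ is zero. Hence $c_\mu(\sigma^*,s)=0$ for some $s$, and $f(\mu,p_s)=-\langle F(\mu),\mu\rangle\le0$.

*Statement 2. If $\operatorname{gap}(\mu)\le\varepsilon_0$ and $\mu(\sigma^*)\le\theta$, then $\|z-g(z)\|^2\le\varepsilon_0n$.*

A word $\sigma\ne\sigma^*$ with $\mu(\sigma)>2\theta$ would contribute more than $2$ to $\langle F(\mu),\mu\rangle$. So $\mu(\sigma)\le2\theta$ for all $\sigma$. Now $(M_i^++M_i^-)/n$ is a Riemann sum for $\int\phi_i=2/n$, with error at most $2\theta V=1/n$. Hence $M_i^++M_i^-\ge1$. It follows that $M_i^+\ge z_i\ge a_i^+$ and $M_i^-\ge1-z_i\ge a_i^-$. Therefore
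$$\varepsilon_0\ge\langle F(\mu),\mu\rangle\ge\frac1n\sum_i(a_i^+M_i^++a_i^-M_i^-)\ge\frac{\|a\|^2}n .$$

*Statement 3. $F$ is $Cn^3$-Lipschitz.*

Here $C$ denotes constants independent of $n$, $g$ and $\sigma^*$. Let $\mu,\tilde\mu\in\Omega$ and $\Delta=\|\mu-\tilde\mu\|$. Tildes mark quantities computed from $\tilde\mu$. The words preceding a given word form at most $n$ prefix classes. The Cauchy–Schwarz inequality therefore gives
$$|q_\mu(v)-q_{\tilde\mu}(v)|\le\sqrt{2n}\,\Delta,\qquad\Big|\sum_{\sigma'\le\sigma}(\mu-\tilde\mu)(\sigma',+)\Big|\le\sqrt{2n}\,\Delta . \tag{6}$$
Summation by parts yields, for each $i$,
$$\Big|\sum_\sigma\phi_i(q_\mu(\sigma))(\mu-\tilde\mu)(\sigma,+)\Big|\le2V\sqrt{2n}\,\Delta .$$
Also $\sum_i|\phi_i(q)-\phi_i(q')|\le Cn|q-q'|$. Hence $\sum_i|M_i^+-\tilde M_i^+|\le Cn^{5/2}\Delta$, and so
$$\|a-\tilde a\|\le Cn^{5/2}\Delta . \tag{7}$$

Fix $s$. Suppose that $h(\sigma)=\sum_v\beta(v)$, the sum running over the nonempty prefixes of $\sigma$. Then the functional $\nu\mapsto\sum_\sigma h(\sigma)\nu(\sigma,s)$ equals $\sum_v\beta(v)\nu(v,s)$, so its norm is at most $\|\beta\|_2$. For $h=\psi\circ q_\mu$ with $\psi(0)=0$, telescoping gives such a representation, with
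$$\beta(v0)=0,\qquad\beta(v1)=\psi(q_\mu(v1))-\psi(q_\mu(v))\qquad(0\le|v|<n).$$
Note that $q_\mu(v1)=q_\mu(v)+\mu(v0)$. For words $v$ of one length, the intervals $[q_\mu(v),q_\mu(v1)]$ do not overlap. We split $c_\mu(\cdot,s)-c_{\tilde\mu}(\cdot,s)$ into three parts.

(i) *Change of $a$.* Take $\psi=\sum_i\alpha_i\phi_i$ with $\alpha=a^s-\tilde a^s$. At most two indices contribute to an increment of $\psi$, so
$$(\psi(q')-\psi(q))^2\le2\sum_i\alpha_i^2(\phi_i(q')-\phi_i(q))^2 .$$
Each length thus contributes at most $2V^2\|\alpha\|^2$ to $\|\beta\|_2^2$. By (7), $\|\beta\|_2\le Cn^3\Delta$.

(ii) *Change of $q$.* Take $\psi=\sum_i\tilde a_i^s\phi_i$, so that $|\psi'|\le Cn$ and $|\psi''|\le Cn^2$. We have
$$\beta(v1)=\mu(v0)\int_0^1\psi'\big((1-\tau)q_\mu(v)+\tau q_\mu(v1)\big)\,d\tau,$$
and the same formula holds for $\tilde\beta$ with $\tilde\mu$. By (6),
$$|\beta(v1)-\tilde\beta(v1)|\le Cn|\mu(v0)-\tilde\mu(v0)|+Cn^{5/2}\tilde\mu(v0)\Delta .$$
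Since $\sum_v\tilde\mu(v0)^2\le n$, we get $\|\beta-\tilde\beta\|_2\le Cn^3\Delta$.

(iii) *Change of the penalty.* Represent it by coefficients on the words of length $n$. Their Euclidean norm is at most $\sqrt2\,\theta^{-2}\Delta\le Cn^2\Delta$.

Adding these bounds for both signs proves the statement.

*Statement 4. Reaching gap $\varepsilon_0$ with probability $\frac23$ takes at least $2^{c_1n}$ evaluations, for some absolute $c_1>0$.*

Suppose that a method succeeds with at most $Q$ evaluations for all $g$ and $\sigma^*$. Given $g$, run it for at most $Q$ evaluations on the operator obtained from (5) by penalizing *every* $\sigma$. Each evaluation uses one value of $g$. If the output is $\mu$, return the corresponding $z$.

Fix $g$ and the random bits. At most $(Q+1)/\theta$ words have mass above $\theta$ in some query or in the output. For any other $\sigma^*$, this run coincides with the run on the operator defined by $g$ and $\sigma^*$, and its output satisfies $\mu(\sigma^*)\le\theta$. Average over a uniformly random $\sigma^*$. By Statement 2, the procedure solves the problem in Lemma 4 with probability at least
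$$\tfrac23-2nV(Q+1)2^{-n}.$$
Hence $Q+1>2^n/(12nV)$ or $Q\ge2^{c_0n}$.

Finally, rescale so that the diameter and the Lipschitz constant are at most $1$. This divides gaps by $2Cn^4$. Choose the largest $n$ with $\varepsilon_0/(2Cn^4)\ge\delta$. $\square$

The last example shows that the difficulty persists in fixed dimension. We use the theorem of Chen and Deng [5], in its piecewise linear form: *given a polynomial-time computable $\lambda$-Lipschitz map $g:[-1,1]^2\to[-1,1]^2$, with $\lambda$ and $\varepsilon\in(0,1)$ in binary, finding $z$ with $\|z-g(z)\|\le4\varepsilon$ is PPAD-hard.*

**Theorem 6** *Let*
$$\Omega=\{(s_0,s_1,m_1,m_2)\in\mathbb R^4:\ |s_0|,|s_1|\le1,\ 0\le m_1\le1,\ m_1^2\le m_2\le1\}.$$
*Given a polynomial-time computable $L$-Lipschitz operator $F$ on $\Omega$, with $L$ and $\delta$ in binary, finding a point with gap at most $\delta$ is PPAD-hard. This holds even under the promise that a two-point Minty set exists.*

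*Proof* Put $A(z)=(z-g(z))/4$. Enumerate a regular grid $z^1,\dots,z^N$ that is an $\varepsilon/(1+\lambda)$-net of the square, with $N=O((1+\lambda)^2/\varepsilon^2)$. By Brouwer's theorem, the set $\Theta=\{j/N:\|A(z^j)\|\le\varepsilon\}$ is nonempty. Let $h=1/N$ and $r=h^2\varepsilon^2/12$.

For $x=(s,m_1,m_2)\in\Omega$, put
$$z=P_{[-1,1]^2}(s/r),\qquad a=(a_0,a_1)=A(z),\qquad v=m_2-m_1^2\in[0,1].$$
Define $F=(\chi_1)_+G_1+(\chi_2)_+G_2$, where
$$\begin{aligned}G_1&=(a_0,a_1,2a_0a_1,a_1^2),&\chi_1&=\langle a,s\rangle+(a_0+a_1m_1)^2+a_1^2v,\\G_2&=(0,0,2m_1,-1),&\chi_2&=\min\{h,\operatorname{dist}(m_1,\Theta)\}^2-v .\end{aligned}$$
This operator has Lipschitz constant $O((1+\lambda)/r)$. Evaluating it takes at most three values of $g$, because at most two indices satisfy $|j/N-m_1|<h$.

Fix $\theta\in\Theta$. Let $p_\pm=(\pm1,\pm\theta,\theta,\theta^2)$ and $\alpha=a_0+a_1\theta$. Direct computation gives
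$$\langle G_1,x-p_\pm\rangle=\chi_1\mp\alpha-\alpha^2,\qquad\langle G_2,x-p_\pm\rangle=(m_1-\theta)^2-v\ge\chi_2 .$$
Since $|\alpha|\le1$, one choice of sign gives
$$\langle F(x),x-p_\pm\rangle\ge(\chi_1)_+^2+(\chi_2)_+^2 . \tag{8}$$
So $\{p_+,p_-\}$ is a Minty set.

Suppose that $\operatorname{dist}(m_1,\Theta)\ge h$ and $\|a\|>\varepsilon$. We distinguish two cases.

*Case 1.* If $v\le h^2/2$, then $\chi_2\ge h^2/2\ge r$.

*Case 2.* If $v>h^2/2$, then $(a_0+a_1m_1)^2+a_1^2v\ge v\|a\|^2/3\ge2r$. When $|s_i|\ge r$, we have $z_i=\operatorname{sign}s_i$, so $a_is_i\ge0$. Otherwise $a_is_i\ge-r/2$. Hence $\langle a,s\rangle\ge-r$ and $\chi_1\ge r$.

In both cases, (8) gives $\operatorname{gap}(x)\ge r^2$. So if $\operatorname{gap}(x)\le\delta:=r^2/2$, then $z$ or one of the grid points with $|j/N-m_1|<h$ solves the Brouwer problem. All parameters have polynomial bit length. $\square$

## 4 Conclusion

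Finite approximate Minty sets are a common consequence of Minty solvability and of Fan's hypotheses. Under (A1) and (A2), their existence suffices for computing arbitrarily small residuals. An exact Minty set of finite width gives norm convergence to a connected set of solutions. The guarantees of convergence to a point and of polynomial cost, known for one Minty point, do not extend to two.

The algorithms determine what is possible with finitely many evaluations per step. They are not intended as practical solvers, and we report no numerical tests. Two questions remain open. The first is whether the Lipschitz-type assumption can be removed. The second is the exact complexity of two-point problems with $L=\operatorname{diam}\Omega=1$, which Theorems 3 and 5 place between $\exp(c\delta^{-1/4})$ and $\exp(C\delta^{-2}\log(1/\delta))$.

## References

1. Anagnostides, I., Farina, G., Sandholm, T., Zhang, B.H.: A polynomial-time algorithm for variational inequalities under the Minty condition. arXiv:2504.03432
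2. Babichenko, Y.: Query complexity of approximate Nash equilibria. *J. ACM* **63**, Article 36 (2016)
3. Blum, E., Oettli, W.: From optimization and variational inequalities to equilibrium problems. *Math. Student* **63** (1994)
4. Browder, F.E.: On continuity of fixed points under deformations of continuous mappings. *Summa Brasil. Math.* **4**, 183–191 (1960)
5. Chen, X., Deng, X.: On the complexity of 2D discrete fixed point problem. *Theor. Comput. Sci.* **410**, 4448–4456 (2009)
6. Dang, C.D., Lan, G.: On the convergence properties of non-Euclidean extragradient methods for variational inequalities with generalized monotone operators. *Comput. Optim. Appl.* **60**, 277–310 (2015)
7. Deng, L., Hu, R., Fang, Y.P.: Projection extragradient algorithms for solving nonmonotone and non-Lipschitzian equilibrium problems in Hilbert spaces. *Numer. Algorithms* **86**, 191–221 (2021)
8. Diakonikolas, J., Daskalakis, C., Jordan, M.I.: Efficient methods for structured nonconvex-nonconcave min-max optimization. In: *Proc. AISTATS* (2021)
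9. Dinh, B.V., Kim, D.S.: Projection algorithms for solving nonmonotone equilibrium problems in Hilbert space. *J. Comput. Appl. Math.* **302**, 106–117 (2016)
10. Dinh, B.V., Thanh, T.T.H., Tuyen, B.T., Chen, J.S.: The variants of projection extragradient algorithms for nonmonotone equilibrium problems in Hilbert spaces. *Optim. Lett.* (2026). https://doi.org/10.1007/s11590-026-02328-3
11. Eaves, B.C.: Homotopies for computation of fixed points. *Math. Program.* **3**, 1–22 (1972)
12. Fan, K.: A minimax inequality and applications. In: Shisha, O. (ed.) *Inequalities III*, 103–113. Academic Press, New York (1972)
13. Fan, K.: Some properties of convex sets related to fixed point theorems. *Math. Ann.* **266**, 519–537 (1984)
14. Hirsch, M.D., Papadimitriou, C.H., Vavasis, S.A.: Exponential lower bounds for finding Brouwer fixed points. *J. Complexity* **5**, 379–416 (1989)
15. Huang, K., Zhang, S.: Beyond monotone variational inequalities: solution methods and iteration complexities. arXiv:2304.04153
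16. Lei, M., He, Y.: An extragradient method for solving variational inequalities without monotonicity. *J. Optim. Theory Appl.* **188**, 432–446 (2021)
17. Nemirovski, A.S., Yudin, D.B.: *Problem Complexity and Method Efficiency in Optimization*. Wiley, New York (1983)
18. Quoc, T.D., Muu, L.D., Nguyen, V.H.: Extragradient algorithms extended to equilibrium problems. *Optimization* **57**, 749–776 (2008)
19. Rubinstein, A.: Settling the complexity of computing approximate two-player Nash equilibria. In: *Proc. FOCS* (2016). Full version: arXiv:1606.04550
20. Strodiot, J.J., Vuong, P.T., Van, N.T.T.: A class of shrinking projection extragradient methods for solving non-monotone equilibrium problems in Hilbert spaces. *J. Global Optim.* **64**, 159–178 (2016)
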